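# Tight Multi-Period MIP Formulations for Storage Including Reserves and Investments, and Their Minimum Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear relaxations of storage models can charge and discharge at the same time. Elgersma et al. obtained the best possible relaxation for a single time period, including reserves and investments, and left longer horizons open. We describe the convex hull of their three main models for any number $T$ of periods, using additional variables. For a given unit with reserves, the formulation has size $O(T^\rho)$, where $\rho\le 6$ counts the rationally independent energy steps of the unit. This exponent is optimal: under explicit conditions on the data, every linear description of the convex hull needs $T^{\rho-o(1)}$ inequalities, whatever variables it uses. For example, with rational power ratings, a binding reserve limit and enough storage capacity, the minimum size is $\Theta(T)$ for every rational round-trip efficiency and $T^{2-o(1)}$ for almost every efficiency. For continuous investment in all three capacities, we give a formulation of size $O(T^7)$ and a lower bound of $T^{2-o(1)}$.

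**Index Terms:** Energy storage, mixed-integer programming (MIP), linear programming (LP), convex hull, extension complexity, reserves, investments.

## Nomenclature

*Parameters:*

| Symbol | Meaning |
|---|---|
| $T,\ \Delta$ | Number and length of the periods |
| $\underline E,\ \overline E$ | Limits on the state of charge |
| $P^C,\ P^D$ | Charge and discharge ratings |
| $R^+,\ R^-$ | Limits on up and down reserves |
| $\eta^C,\ \eta^D,\ \eta$ | Efficiencies and their product $\eta=\eta^C\eta^D$ |
| $C,\ D,\ E$ | Investment limits |

*Variables:*

| Symbol | Meaning |
|---|---|
| $e_t$ | State of charge after period $t$ |
| $p^C_t,\ p^D_t$ | Charging and discharging power |
| $r^{C\pm}_t,\ r^{D\pm}_t$ | Up and down reserves offered in each mode |
| $\delta_t$ | Mode: 1 for charging (C), 0 for discharging (D) |
| $\bar c,\ \bar d,\ \bar e$ | Invested capacities |

## I. Introduction

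### A. Motivation

Storage moves energy from one period to another, so the quality of a storage model depends on how well it links periods. Binary variables keep a unit from charging and discharging at once, but large planning models often relax them. The best possible relaxation is the convex hull of the feasible schedules over the whole horizon. We call an MIP model *tight* if its LP relaxation projects onto this hull. This paper asks how to write a tight multi-period model, and how small such a model can be.

### B. Background & Literature Review

Pozo [2] described the convex hull of storage operation for one period. Elgersma et al. [1, Theorems 1–3] retained the binary variable and added reserves and investments, again for one period. They posed the multi-period hull as an open problem and expected its description in the original variables to grow exponentially. Morales [3] has since found an exponential family of multi-period inequalities for operation without reserves, with facet conditions. That family is not a complete description.

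Additional variables can shorten a description. Wolsey and Yaman [4] used them for the related warehouse problem, and Bansal and Günlük [5] included trading limits and complementarity constraints. Bakhshi and Ostrowski [6] gave a network formulation for batteries, built on the levels that extreme schedules visit (see also [3, Remark 2]). Polynomial size is therefore known for basic operation. These works do not treat reserves or investments. Yang et al. [7] describe the hull of a detailed pumped-storage model, but their exact formulation may have exponential size.

The least number of inequalities in an LP that projects onto a polytope $P$ is its *extension complexity* $\operatorname{xc}(P)$. It can be bounded from below by rectangle coverings [8], [9]. We know of no superlinear bound of this kind for a storage unit with constant data.

### C. Contributions

1) We extend the convex hull results of [1] from one period to every horizon, with polynomial size, for operation, reserves and investments.
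2) For operation including reserves, we prove a matching lower bound on the exponent of the size, under explicit conditions on the data. No complexity assumption is used.
3) We prove that investments rule out a tight model of linear size even for rational data.

The upper bounds combine the level argument of [5], [6], threshold variables for difference constraints [10], [11], and Balas' union of polytopes [12]. The lower bounds are the main technical contribution. They borrow squared slack functions from [9], refinement along large Fourier coefficients from additive combinatorics, and Behrend's convexity argument for forcing copies to agree, as used in [13].

## II. Background: Common Storage Models

We recall the models of [1]. As in the one-period results there, $e_0$ is a variable within the storage limits.

### A. Modeling Storage Operation Including Reserves

Let $P^C,P^D>0$, $R^\pm\ge0$ and $\overline E>\underline E\ge0$.

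---
**BOR-MIP model** [1]. For $t=1,\dots,T$:

$$
\begin{aligned}
&e_t=e_{t-1}+\eta^C\Delta p^C_t-\Delta p^D_t/\eta^D &&\text{(1a)}\\
&e_t-\eta^C\Delta r^{C+}_t-\Delta r^{D+}_t/\eta^D\ge\underline E &&\text{(1b)}\\
&e_t+\eta^C\Delta r^{C-}_t+\Delta r^{D-}_t/\eta^D\le\overline E &&\text{(1c)}\\
&p^C_t+r^{C-}_t\le P^C\delta_t,\qquad p^D_t+r^{D+}_t\le P^D(1-\delta_t) &&\text{(1d)}\\
&r^{C+}_t\le p^C_t,\qquad r^{D-}_t\le p^D_t &&\text{(1e)}\\
&r^{C\pm}_t+r^{D\pm}_t\le R^\pm &&\text{(1f)}\\
&r^{C\pm}_t,\ r^{D\pm}_t\ge0,\qquad \delta_t\in\{0,1\} &&\text{(1g)}
\end{aligned}
$$

---

The basic operation model BO-MIP is the case $R^\pm=0$. We denote the convex hull of the solutions of (1) by $\mathcal P_T$.

### B. Modeling Storage Investment Including Reserves

The **BIR-MIP model** [1] has additional variables $\bar c\in[0,C]$, $\bar d\in[0,D]$ and $\bar e\in[0,E]$. Its feasible set is given by (1) without (1f), with

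$$P^C=P^C_0+\bar c,\qquad P^D=P^D_0+\bar d,\qquad \overline E=\overline E_0+\bar e,\qquad \underline E=\theta\,\overline E .$$

Here the subscript 0 marks existing capacity, and $0\le\theta<1$. The products in (1d) are linearized in [1], which leaves the feasible set unchanged. We denote its convex hull by $\mathcal I_T$.

## III. Tight Storage Models

### A. Method: Obtaining the Convex Hull

We first express all limits as stored energy:

$$H=\overline E-\underline E,\qquad a=\eta^C\Delta P^C,\qquad b=\Delta P^D/\eta^D,$$
$$a^\pm=\min\{a,\ \eta^C\Delta R^\pm\},\qquad b^\pm=\min\{b,\ \Delta R^\pm/\eta^D\}.$$

Each period has four *levels*, measured from $\underline E$. These are the final level $x_t=e_t-\underline E$, the starting level $s_t=x_{t-1}$, and the levels $l_t$ and $u_t$ given by the left-hand sides of (1b) and (1c). Model (1) says that all levels lie in $[0,H]$ and that, depending on the mode,

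$$
\begin{aligned}
&\text{C:}\quad s_t\le l_t\le x_t\le u_t\le s_t+a, && x_t\le l_t+a^+, && u_t\le x_t+a^-, &&\text{(2C)}\\
&\text{D:}\quad l_t\le x_t\le u_t\le s_t\le l_t+b, && x_t\le l_t+b^+, && u_t\le x_t+b^-. &&\text{(2D)}
\end{aligned}
$$

Every constraint in (2) has the form $v\le v'+g$ with $g\ge0$. Writing $v^C_t=\delta_tv_t$ and $v^D_t=(1-\delta_t)v_t$, we recover the original variables by

$$
\begin{aligned}
&e_{t-1}=\underline E+s^C_t+s^D_t,\qquad e_t=\underline E+x^C_t+x^D_t,\\
&\eta^C\Delta\,(p^C_t,\,r^{C+}_t,\,r^{C-}_t)=(x^C_t-s^C_t,\ x^C_t-l^C_t,\ u^C_t-x^C_t),\\
&(\Delta/\eta^D)\,(p^D_t,\,r^{D+}_t,\,r^{D-}_t)=(s^D_t-x^D_t,\ x^D_t-l^D_t,\ u^D_t-x^D_t).
\end{aligned}\tag{3}
$$

The *steps* of the unit are the elements of

$$S=\{a,\ a^+,\ a-a^-,\ b,\ b^-,\ b-b^+\}\setminus\{0\}.$$

The *rank* of a set of reals is the dimension of its span over $\mathbb Q$. We write $\rho\in\{1,\dots,6\}$ for the rank of $S$.

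Let $0=h_0<\dots<h_M=H$ be the numbers in $[0,H]$ obtained from $0$ or $H$ by adding at most $6T$ terms from $\pm S$. This *grid* cuts the storage into $M$ layers. Put $k(g)=\min\{j: h_j\ge h_k-g\}$.

### B. Tight MIP Formulation of Storage Operation Including Reserves

The continuous variable $y^m_{t,v,k}$ represents the event that period $t$ has mode $m$ and $v_t\ge h_k$. We write $\delta^C_t=\delta_t$ and $\delta^D_t=1-\delta_t$.

---
**LOR-MIP model:** Layered Operation including Reserves. It consists of (3), $\delta_t\in\{0,1\}$, and the following constraints for all $t$, $k$, $m\in\{C,D\}$ and $v\in\{s,l,x,u\}$:

$$
\begin{aligned}
&\delta^m_t=y^m_{t,v,0}\ge y^m_{t,v,1}\ge\dots\ge y^m_{t,v,M}\ge0 &&\text{(4a)}\\
&y^m_{t,v,k}\le y^m_{t,v',k(g)}\quad\text{for each constraint } v\le v'+g \text{ of mode } m &&\text{(4b)}\\
&y^C_{t,x,k}+y^D_{t,x,k}=y^C_{t+1,s,k}+y^D_{t+1,s,k}\quad (t<T) &&\text{(4c)}\\
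&v^m_t=\textstyle\sum_{j=1}^M(h_j-h_{j-1})\,y^m_{t,v,j} &&\text{(4d)}
\end{aligned}
$$

---

**Theorem 1.** *For every $T$, the LP relaxation of LOR-MIP projects onto $\mathcal P_T$. It has $O(TM)$ variables and constraints. For a fixed unit, this is $O(T^\rho)$.*

*Proof:* See Appendix A. ∎

Theorem 1 needs none of the relations between ratings and storage capacity assumed in [1], and it adds no binary variables. If $P^C,P^D,R^\pm$ are rational, or if there are no reserves, then $\rho\le2$ for all efficiencies and storage capacities.

### C. Minimum Size of a Tight Formulation

We call a finite set $D$ of reals, of rank $d+1$, *regular* if every nonzero sum of at most $n$ terms from $\pm D$ has absolute value at least $n^{-d-o(1)}$ as $n\to\infty$. This excludes data that are exceptionally close to data of lower rank.

**Theorem 2.** *Fix a storage unit.*

*(i) If $\rho=1$, then $\operatorname{xc}(\mathcal P_T)=\Theta(T)$.*

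*(ii) Suppose that $H\ge2(a+b)$, that $a/b$ is irrational, that $S\ne\{a,b\}$, and that $\{a,b\}$ and $S$ are regular. Then*
$$\operatorname{xc}(\mathcal P_T)=T^{\rho-o(1)}.$$

*Proof:* See Appendices B and C. ∎

Thus no other choice of variables improves the exponent of LOR-MIP for these units. The arithmetic conditions hold in the typical case.

**Corollary 1.** *Let $H\ge2(a+b)$.*

*(i) Let $P^C,P^D,R^\pm$ be rational, with $R^+$ or $R^-$ in $(0,\max\{P^C,P^D\})$. Then $\operatorname{xc}(\mathcal P_T)$ is $\Theta(T)$ for rational $\eta$. It is $T^{2-o(1)}$ for every algebraic irrational $\eta$ and for almost every $\eta$.*

*(ii) For almost all $(\eta,P^C,P^D,R^+,R^-)$ with $0<R^\pm<\min\{P^C,P^D\}$, we have $\operatorname{xc}(\mathcal P_T)=T^{6-o(1)}$.*

*Proof:* See Appendix C. ∎

### D. Tight MIP Formulation of Storage Investment Including Reserves

With investments, the *design* $(a,b,H)$ is an affine image of $(\bar c,\bar d,\bar e)$ and ranges over a box $[a_0,a_1]\times[b_0,b_1]\times[H_0,H_1]$. The grid moves with the design, but finitely many designs suffice. Consider the six planes bounding the box, together with the planes

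$$ia+jb+\varepsilon H=0,\qquad i,j\in\mathbb Z,\quad |i|+|j|\le T,\quad \varepsilon\in\{0,\pm1\}. \tag{5}$$

Let $\mathcal D$ be the set of points of the box that lie on three of these planes with independent normals.

---
**LIR-MIP model:** Layered Investment and operation including Reserves.

- Take weights $\lambda_d\ge0$ for $d\in\mathcal D$, with $\sum_d\lambda_d=1$ and $(a,b,H)=\sum_d\lambda_d\,d$.
- For each $d\in\mathcal D$, take a copy of (4) for that design, with $a^\pm=a$ and $b^\pm=b$. Its continuous mode variables satisfy $\delta^C_{t,d}+\delta^D_{t,d}=\lambda_d$.
- Impose (3) with $v^m_t=\sum_d v^m_{t,d}$, and require $\delta_t=\sum_d\delta^C_{t,d}\in\{0,1\}$.

---

**Theorem 3.** *(i) For every $T$, the LP relaxation of LIR-MIP projects onto $\mathcal I_T$. Its size is $O(T^7)$, with a constant independent of the data.*

*(ii) For fixed data with $C,E,b_1>0$ and $H_1>a_1+b_1$, we have $\operatorname{xc}(\mathcal I_T)\ge T^{2-o(1)}$.*

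*Proof:* See Appendix D. ∎

## IV. Illustrative Case Studies

Both examples use the unit of [1, Example 1], with $\underline E=5$ MWh, $\overline E=50$ MWh, ratings of 10 MW and hourly periods. They can be checked by hand; we make no claims about solver times.

### A. Operation Over Three Periods

Let $\eta^C=\eta^D=0.5$, so that $(a,b,H)=(5,20,45)$. Nine layers describe the hull for every horizon.

Start full, discharge 10 MW twice, and then take $(p^C_3,p^D_3,\delta_3)=(7.5,\,2.5,\,0.75)$. This point satisfies the one-period hull of [1] in each period. Any convex combination of schedules representing it could only use schedules that start full and discharge fully twice. These have 5 MWh available in period 3, so they satisfy $p^D_3\le2.5(1-\delta_3)$. The point violates this inequality, and the layered relaxation cuts it off.

### B. Operation Including Reserves

Now let $R^\pm=5$ MW. At most 18 layers are needed for $\eta^C=\eta^D=0.5$, and at most 810 for $\eta^C=\eta^D=0.9$, whatever the horizon. For $\eta^C=\eta^D\in[0.7,1]$ we have $2(a+b)<43<H$. By Corollary 1, for almost every efficiency in this range, every tight model has size at least $T^{2-o(1)}$. The LOR-MIP model has size $O(T^2)$.

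## V. Conclusions

The operation, reserve and investment models of [1] have tight formulations of polynomial size for every horizon. For the units covered by Theorem 2, the best exponent is exactly the rank of the steps.

Two exponents remain undetermined. Without reserves and with irrational $a/b$, our bounds place the exponent between 1 and 2. For the investment problems of Theorem 3(ii), they place it between 2 and 7. We also do not list the facets in the original variables.

## Appendix

### A. Proof of the Convex Hull Formulation for Operation Including Reserves

*1) Vertices lie on the grid.* Fix the modes and take a vertex of the resulting polytope in the $3T+1$ levels. Join two levels if a constraint (2) between them is tight. Each component contains a level equal to $0$ or $H$, since otherwise it could be shifted in both directions. Each constant in (2) is a sum of at most two terms from $\pm S$. Hence all levels lie on the grid.

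*2) The relaxation contains the hull.* For a schedule on the grid, let $y^m_{t,v,k}$ be the indicator of its event. If $v_t\ge h_k$ and $v_t\le v'_t+g$, then $v'_t\ge h_{k(g)}$, which gives (4b). The other constraints are immediate.

*3) The hull contains the relaxation.* Take a solution of the relaxation and a period $t$. Draw the mode $m$ with probability $\delta^m_t$, and then draw $\omega$ uniformly from $(0,\delta^m_t]$. Set each of the four levels $v_t$ to the largest $h_k$ with $y^m_{t,v,k}\ge\omega$. By (4a),

$$\Pr(\text{mode } m \text{ and } v_t\ge h_k)=y^m_{t,v,k}.$$

By (4b), every outcome satisfies (2). By (4c), $x_t$ and $s_{t+1}$ have the same distribution. We can therefore draw the periods in order, conditioning period $t+1$ on $s_{t+1}=x_t$, without changing the distribution of any period. This gives a random feasible schedule. By (4d) and (3), its expectation is the given point.

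If $\delta$ is binary, all outcomes have the same modes, so the point itself is feasible. Hence LOR-MIP is also a correct MIP model.

*4) Size.* The group generated by $S$ has a basis of $\rho$ elements. A sum of at most $6T$ terms from $\pm S$ has coordinates of size $O(T)$ in this basis. Once $\rho-1$ coordinates are fixed, only $O(1)$ values of the last keep the sum in $[-H,H]$. Thus $M=O(T^{\rho-1})$. Counting coefficients directly also gives $M=O(T^{|S|})$ with an absolute constant. ∎

### B. A Lower Bound From Pairwise Differences

Fix $\rho\ge2$ and a prime $q$. The *views* of a matrix over $\mathbb F_q$ with columns $w_1,\dots,w_\rho$ are the vectors $w_i$ and $w_i-w_j$. A real function of the matrix is *separable* if it is a sum of functions that each depend on one view.

**Lemma 1.** *Let $P$ be a polytope containing points $p_w$ for $w\in\mathbb F_q^{k\times\rho}$. Suppose that for every nonnegative separable $F$, some affine function is nonnegative on $P$ and equals $F(w)$ at every $p_w$. Then for each $\epsilon>0$,*
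$$\operatorname{xc}(P)+1\ge c\,q^{(\rho-\epsilon)k},$$
*where $c>0$ depends only on $\rho$, $q$ and $\epsilon$.*

*Proof.* We use Yannakakis' bound [8]. Evaluate finitely many affine functions that are nonnegative on $P$ at finitely many points of $P$. The positive entries of the resulting matrix are then a union of at most $\operatorname{xc}(P)+1$ rectangles, that is, products of a row set and a column set.

*1) A separable function with many zeros.* Let $J=\lceil\rho^2/\epsilon\rceil$. Let $\lambda_1,\dots,\lambda_m$ list each nonzero row vector of $\mathbb F_q^\rho$ exactly $q^{\rho J+1}$ times. Call $Y\in\mathbb F_q^{m\times\rho}$ *clean* if, for every $l$, row $l$ equals $\beta_l\lambda_l$ with $\beta_l\in\{0,1\}$.

A row $y$ belongs to $\{0,\lambda\}$ if and only if each view of $y$ is zero or equals the same view of $\lambda$. Indeed, suppose that all $y_i\in\{0,\lambda(i)\}$ but $y\notin\{0,\lambda\}$. Then $y_i=\lambda(i)\ne0$ and $y_j=0\ne\lambda(j)$ for some $i,j$, and the view $y_i-y_j$ fails the test. So the number of failed tests is separable, and it vanishes exactly on clean matrices.

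For any $l,l'$, some view is nonzero on both $\lambda_l$ and $\lambda_{l'}$. Take a coordinate in both supports if there is one, and otherwise the difference of one coordinate from each support. On clean matrices, $\beta_l\beta_{l'}$ is a function of that view. Adding a large multiple of the number of failed tests, we obtain a separable $\Phi\ge0$ with

$$\Phi(Y)=\Big(\sum_l\beta_l-q\Big)^2\quad\text{for clean }Y.$$

We have $\Phi(0)>0$, and the following property holds.

> **(Z)** For every subspace $\Xi\subseteq\mathbb F_q^m$ with $\dim\Xi\le\rho J$ and every row vector $\lambda\ne0$, some $y\in\Xi^\perp$ has $\Phi(y\lambda)=0$.

To see this, note that by the pigeonhole principle there are $q$ indices $l$ with $\lambda_l=\lambda$ on which each basis vector of $\Xi$ is constant. Let $y$ be their indicator vector.

*2) Reduction to a counting estimate.* We use the separable functions $w\mapsto\Phi(\Theta(w-w^*))$, for all $\Theta\in\mathbb F_q^{m\times k}$ and all $w^*$. For $W\subseteq\mathbb F_q^{k\times\rho}$, let

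$$W_\Theta=\{w^*\in W:\ \Phi(\Theta(w-w^*))>0\text{ for all }w\in W\}.$$

We will prove that, for uniformly random $\Theta$,

$$\mathbb E\,|W_\Theta|=O(q^{\epsilon k}), \tag{6}$$

with a constant independent of $W$ and $k$. This suffices. The entry in row $(\Theta,w^*)$ and column $w^*$ is positive. So for each $\Theta$, the sets $W_\Theta$ cover all $q^{\rho k}$ points as $W$ runs through the column sets of the rectangles. Taking expectations gives the lemma.

*3) Splitting into pieces.* Let $K=q^{\rho k/J}$. A *flat* with direction a subspace $\Lambda\subseteq\mathbb F_q^\rho$ is a translate of the set of matrices whose rows all lie in $\Lambda$. We call $\dim\Lambda$ its dimension. Flats of dimension 0 are single points.

Split any subset of $W$ as follows. While at least $K^\rho$ points remain, take a flat of least dimension $j\ge1$ that contains at least $K^j$ of them. Remove the remaining points in that flat as a *piece* $U$, and record the direction of the flat. By minimality, any flat of smaller dimension contains at most $K^{j-1}\le|U|/K$ points of $U$. Fewer than $K^\rho$ points are left over at the end. Fix one such splitting for each subset of $W$.

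For a subspace $\Xi\subseteq\mathbb F_q^m$, write $\Theta_\Xi=(\xi^{\top}\Theta)_{\xi\in\Xi}$. Partition $W$ by the values $(\xi^{\top}\Theta w)_{\xi\in\Xi}$, and split each of the at most $q^{m\rho}$ classes. The resulting *$\Xi$-pieces* depend on $\Theta$ only through $\Theta_\Xi$. Since $m$ is constant, for each $\Theta$ only $O(K^\rho)=O(q^{\epsilon k})$ points are left over for some $\Xi$.

*4) Large Fourier coefficients are rare.* Fix $w^*\in W$. For $A\in\mathbb F_q^{m\times\rho}$, let $\chi_A(Y)=\exp(2\pi i\operatorname{tr}(A^{\top}Y)/q)$. Let $\mathcal E(\Xi,A)$ be the event that the following three conditions hold:

- $w^*$ lies in a $\Xi$-piece $U$, whose direction we call $\Lambda$;
- $\chi_A(y\lambda)\ne1$ for some $y\in\Xi^\perp$ and $\lambda\in\Lambda$;
- $\big|\,|U|^{-1}\sum_{w\in U}\chi_A(\Theta w)\big|\ge q^{-m\rho}$.

This event is determined by $\Theta_{\Xi'}$, where $\Xi'$ is spanned by $\Xi$ and the columns of $A$. We claim that

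$$\Pr\big(\mathcal E(\Xi,A)\mid\Theta_\Xi\big)\le q^{2m\rho}/K. \tag{7}$$

The conditioning decides the first two conditions, so assume that they hold. Put $\nu=A^{\top}y$, so that $\lambda\nu\ne0$. The conditional law of $\Theta$ is invariant under adding $yz^{\top}$ for any $z\in\mathbb F_q^k$. This addition multiplies $\chi_A(\Theta(w-w'))$ by $\exp(2\pi i\,z^{\top}(w-w')\nu/q)$. Hence its conditional expectation vanishes unless $(w-w')\nu=0$.

For $w,w'\in U$, that equation places the rows of $w-w'$ in the proper subspace $\Lambda\cap\nu^\perp$ of $\Lambda$. It therefore holds for at most a fraction $1/K$ of the pairs. So the average in the third condition has second moment at most $1/K$, and Markov's inequality gives (7).

*5) Points of $W_\Theta$ need many large coefficients.* Suppose that $w^*\in W_\Theta$ and that $w^*$ is not left over for any $\Xi$. Let $\dim\Xi\le\rho J$, and let $U$ be the $\Xi$-piece of $w^*$, with direction $\Lambda\neq0$.

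For $w\in U$, the matrix $\Theta(w-w^*)$ lies in the group $G$ of matrices with columns in $\Xi^\perp$ and rows in $\Lambda$. By (Z), $G$ contains a zero of $\Phi$, and this value is never attained. Fourier inversion at that zero gives a nontrivial character of $G$ whose average over these matrices has modulus at least $1/|G|\ge q^{-m\rho}$. Every character of $G$ is the restriction of some $\chi_A$, and the matrices $y\lambda$ generate $G$. So some event $\mathcal E(\Xi,A)$ occurs.

Start with $\Xi_0=0$ and repeat this $J$ times, each time adding the columns of $A_j$ to $\Xi_{j-1}$ to form $\Xi_j$. We obtain $A_1,\dots,A_J$ such that all events $\mathcal E(\Xi_{j-1},A_j)$ occur. For a fixed sequence, successive conditioning and (7) bound the probability of this by $(q^{2m\rho}/K)^J$. There are $q^{m\rho J}$ sequences, so the total probability is at most $q^{3m\rho J}q^{-\rho k}$. Summing over $w^*$ gives a constant. Adding the leftover points proves (6). ∎

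### C. Proof of the Minimum Size

The upper bounds in Theorem 2 follow from Theorem 1. Passing to a face or a projection does not increase extension complexity. Since idling is always feasible in both modes, $\mathcal P_T$ projects onto $[0,1]^T$ and onto $\mathcal P_{T-1}$. This proves (i), and shows that $\operatorname{xc}(\mathcal P_T)$ is nondecreasing. For (ii), we build a face to which Lemma 1 applies.

#### 1) Arithmetic modulo $a+b$

Let $L=a+b$. All congruences are modulo $L$. Write $\langle z\rangle\in[0,L)$ for the residue of $z$, and $\|z\|$ for the distance from $z$ to $L\mathbb Z$. Let $\operatorname{len}(z)$ be the least number of terms from $\pm S$ whose sum is congruent to $z$. Real numbers are *$Q$-independent* if they satisfy no nontrivial integer relation with coefficients in $[-Q,Q]$.

**Lemma 2.** *Let $D$ be $\{a,b\}$ or $S$, of rank $d+1$. Choose $g_1=a,g_2,\dots,g_d\in D$ that are rationally independent together with $L$. Let $Z_n=\{\sum n_ig_i: n_i\in\{0,\dots,n\}\}$.*

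*(i) A sum $z\not\equiv0$ of at most $n$ terms from $\pm D$ has $\|z\|\ge n^{-d-o(1)}$.*

*(ii) Modulo $L$, all gaps of $Z_n$ have length at most $n^{-d+o(1)}$.*

*(iii) If $0<\sigma<L/2$ and $\sigma n^d\ge2L(2Q+1)^N$, then $[-\sigma,\sigma]$ contains $N$ numbers that are $Q$-independent and congruent to elements of $Z_n-Z_n$.*

*Proof.* (i) The number $\|z\|$ is itself a sum of $O(n)$ terms from $\pm D$, so regularity applies.

(ii) By (i), for some $\sigma=n^{-d-o(1)}$ the body
$$\{(n_0,\dots,n_d)\in\mathbb R^{d+1}:\ |n_1|,\dots,|n_d|\le n,\ \ |n_0L+\textstyle\sum_{i\ge1} n_ig_i|\le\sigma\}$$
contains no nonzero integer point. Its volume is $n^{-o(1)}$. Minkowski's second theorem bounds the product of its successive minima by $2^{d+1}$ divided by the volume. All minima are at least 1, so all are $n^{o(1)}$. Hence the integer translates of an $n^{o(1)}$-fold dilate cover $\mathbb R^{d+1}$. Modulo $L$, every real is therefore within $n^{-d+o(1)}$ of a sum $\sum n_ig_i$ with $|n_i|\le n^{1+o(1)}$. Translate the range of the coefficients and rename $n$.

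(iii) Divide the circle into at most $2L/\sigma$ arcs of length at most $\sigma$. One arc contains at least $(2Q+1)^N$ points of $Z_n$. Subtracting one of these points gives that many candidates in $[-\sigma,\sigma]$. Choose among them greedily. At the $p$-th choice, a relation excludes at most $Q(2Q+1)^{p-1}$ candidates. ∎

#### 2) Faces as programs

Multiply a constraint of (2C) by $\delta_t$, or one of (2D) by $1-\delta_t$. By (3), the result is a valid linear inequality in the original variables, and it is tight in the other mode. By making such inequalities tight, we can prescribe the energy charged in mode C:

| Energy charged | Tight constraints |
|---|---|
| $0$ | $s=l=x$ |
| $a$ | $x=u=s+a$ |
| $a^+$ | $s=l,\ \ x=l+a^+$ |
| $a-a^-$ | $u=s+a=x+a^-$ |

Independently and symmetrically, we can prescribe a discharge of $0$, $b$, $b^-$ or $b-b^+$ in mode D.

A *full period* offers the choice between $+a$ and $-b$. Let $J_0=\lceil L/\min\{a,b\}\rceil$. A *program* starts at $x_0=0$ and is a sequence of two kinds of instructions:

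- A *reading period* is one full period.
- A *branch* consists of $J_0$ full periods, one period that offers idling or one prescribed step of $S$, and $J_0$ further full periods.

A program defines a face of $\mathcal P_T$. Each branch has a *bit*, which we may define as either $\delta_t$ or $1-\delta_t$ of its middle period. Since $a\equiv-b$, the level in a reading period satisfies

$$x_t\equiv z_t-\vartheta_t,\qquad z_t=\sum_{\text{earlier branches }p}\beta_pg_p .$$

Here $\beta_p$ is the bit, $g_p\in\pm S$, and the *threshold* $\vartheta_t$ is a constant. We call $z_t$ the *state*. Complementing a bit reverses the sign of $g_p$ and otherwise changes only thresholds. So a branch can have any $g_p\in\pm S$.

Since levels are nonnegative, every schedule of the program satisfies

$$x_t\ge\langle z_t-\vartheta_t\rangle\quad\text{in all reading periods.} \tag{8}$$

For every bit string, some schedule attains equality throughout (8). In the first $J_0$ periods of each branch, discharge exactly when the level is at least $2b$. This moves the level from $[0,L)$ into $[b,b+L)$ and keeps it there. Both choices of the middle period are then feasible, with their reserves, because $H\ge2L$. The resulting level is in $[0,2L)$. In all other full periods, discharge exactly when the level is at least $b$. This returns the level to $[0,L)$ within $J_0$ periods and keeps it there. We call this schedule *canonical*.

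Let $\mathcal K$ be the cone of functions of the bit string $\beta$ of the form

$$\text{affine}(\beta)+\sum_{t\text{ reading}}\omega_t\langle z_t-\vartheta_t\rangle,\qquad\omega_t\ge0.$$

Suppose that such a function is nonnegative on all bit strings, and replace each residue by $x_t$. By (8), the result is an affine function that is nonnegative on the face. It has the original values at the canonical schedules.

While writing the program, we maintain a set $X$ of bit strings that is the zero set of a nonnegative member of $\mathcal K$. Initially $X$ contains all strings, and new bits are unrestricted. A function is *available* if it agrees on $X$ with a member of $\mathcal K$.

Let $\phi$ be available and nonnegative on $X$. Adding a large multiple of the function defining $X$ gives a member of $\mathcal K$ that equals $\phi$ on $X$ and is positive elsewhere. This has two consequences.

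- We may *enforce* $\phi=0$, that is, replace $X$ by the zero set of $\phi$ in $X$. Available functions remain available.
- Some affine function is nonnegative on the face and equals $\phi$ at the canonical schedules of $X$.

Below, "affine" means affine in the bits, and statements about the state are meant on $X$.

#### 3) Three building blocks

Consecutive reading periods have the same state, and their thresholds differ by $a$. By Lemma 2(ii), a block of $\sigma^{-1-o(1)}$ reading periods has a threshold in every open arc of length $\sigma$, as $\sigma\to0$.

**Lemma 3 (reading).** *Suppose that $z\equiv y+\xi$, where $\xi$ is affine, $|\xi|\le\sigma$, and distinct values of $y$ are at least $4\sigma$ apart on the circle. Such a block makes every function of $y$ available.*

*Proof.* Let $y_1,\dots,y_N$ be the values in cyclic order, with $y_{N+1}=y_1$. Let $\ell_i$ be the length of the gap from $y_i$ to $y_{i+1}$. In each gap, choose a threshold $\vartheta_i$ at distance more than $\sigma$ from both ends. Then
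$$\psi_i(y):=\langle y-\vartheta_i\rangle=\langle z-\vartheta_i\rangle-\xi$$
is available. From $y_j$ to $y_{j+1}$, it changes by $\ell_j-L\,\mathbf 1[i=j]$.

Given a function $\phi$, let $\omega_i=c\,\ell_i-(\phi(y_{i+1})-\phi(y_i))/L$, with $c$ so large that all $\omega_i\ge0$. These weights sum to $cL$. So $\sum\omega_i\psi_i$ changes by $cL\ell_j-L\omega_j=\phi(y_{j+1})-\phi(y_j)$. It therefore equals $\phi$ up to a constant. ∎

Let $2\kappa$ be the least positive value of $\|g\|$ and $\|g+g'\|$ over $g,g'\in\pm S$. Since $S\subset(0,L)$, every $g\in\pm S$ has $\|g\|\ge2\kappa$.

**Lemma 4 (products).** *Suppose that $z\equiv\tau d+\beta g+\xi$, where $\tau,\beta\in\{0,1\}$ and $\xi$ are affine, $|\xi|\le\kappa/5$, and the constants $d,g$ satisfy $\|d\|,\|g\|\ge\kappa$. Then $O(1)$ reading periods make both $\tau\beta$ and $-\tau\beta$ available.*

*Proof.* If $\vartheta$ is more than $\kappa/4$ away from $0$, $d$, $g$ and $d+g$, then $\langle\tau d+\beta g-\vartheta\rangle=\langle z-\vartheta\rangle-\xi$. This is an affine function of $\tau$ and $\beta$, plus $\tau\beta$ times

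$$\langle d+g-\vartheta\rangle-\langle d-\vartheta\rangle-\langle g-\vartheta\rangle+\langle-\vartheta\rangle=L\big(\mathbf 1[\vartheta\in I]-\mathbf 1[\vartheta\in I+d]\big),$$

where $I$ is the arc $(0,\langle g\rangle]$. Each of $I\setminus(I+d)$ and $(I+d)\setminus I$ is an arc of length $\min\{\|d\|,\|g\|\}\ge\kappa$. Neither has one of the four points in its interior. A block of constant length has a threshold in the open middle half of each, which gives both signs. ∎

**Lemma 5 (selection).** *Suppose that $z\equiv\xi$, with $\xi$ affine and $|\xi|\le\kappa/10$. Let $\zeta_1,\dots,\zeta_N$ be numbers of finite $\operatorname{len}$ with $|\zeta_i|\le\kappa/10$, and let $\zeta_0=0$. In $O\big(N+\sum_i\operatorname{len}(\zeta_i-\zeta_{i-1})\big)$ periods, we can create bits $\pi_1,\dots,\pi_N$ and enforce*
$$\textstyle\sum_i\pi_i=1,\qquad z\equiv\xi+\sum_i\pi_i\zeta_i .$$
*Every previously admissible string extends to every choice of $i$.*

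*Proof.* We first find a walk on the circle from $a+\zeta_{i-1}$ to $a+\zeta_i$, with $O(\operatorname{len}(\zeta_i-\zeta_{i-1}))$ steps from $\pm S$, whose points all have norm at least $\kappa$. Start with a shortest walk. Its endpoints satisfy the requirement. If a point $p$ has $\|p\|<\kappa$, then its neighbors $p-g$ and $p+g'$ have norm above $\kappa$. We make a detour around $p$:

- If $g\not\equiv g'$, replace $p$ by $p-g+g'$.
- If $g\equiv g'$, choose $g''\in S$ with $g''\not\equiv\pm g$. Replace $p$ by the three points $p-g+g''$, $p+g''$ and $p+g+g''$.

Such a $g''$ exists because $S$ contains both $a$ and a step outside $\{a,b\}$, which is not congruent to $\pm a$. By the definition of $\kappa$, all new points have norm above $\kappa$.

Now branch with step $a$ and enforce that its bit, $\tau_1$, is 1. Stage $i$ starts with an affine $\tau_i\in\{0,1\}$ and

$$z\equiv\xi+\sum_{j<i}\pi_j\zeta_j+\tau_i(a+\zeta_{i-1}),\qquad \tau_i=1-\sum_{j<i}\pi_j .$$

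The first two terms have total absolute value at most $\kappa/5$, so Lemma 4 applies throughout the stage. For each step $g$ of the walk, branch with step $g$ and a new bit $\beta$, and enforce $\tau_i+\beta-2\tau_i\beta=0$, that is, $\beta=\tau_i$. After the walk, the last term has become $\tau_i(a+\zeta_i)$.

Then branch with step $-a$ and bit $\pi_i$, and use Lemma 4 to enforce $\pi_i(1-\tau_i)=0$. With $\tau_{i+1}=\tau_i-\pi_i$, this is the starting condition of stage $i+1$. At the end, enforce $\tau_{N+1}=0$. ∎

#### 4) Encoding vectors in the state

Fix a prime $q$, and let $Q=120q$ and $n=(2Q+1)^k$, with $k\to\infty$. Thus $k=O(\log n)$.

Lemma 2(iii) for $\{a,b\}$ gives $Q$-independent numbers $\alpha_1,\dots,\alpha_k$ with $|\alpha_p|\le\kappa/(20Qk)$ and $\alpha_p\equiv n_pa$, where $|n_p|\le n^{1+o(1)}$. Let $4\sigma$ be the least value of $|\alpha\cdot v|$ over nonzero integer vectors $v\in[-Q,Q]^k$. By Lemma 2(i), $\sigma\ge n^{-1-o(1)}$.

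Lemma 2(iii) for $S$ now gives $Q$-independent numbers $\gamma_{i,p}$, for $3\le i\le\rho$ and $1\le p\le k$, with

$$|\gamma_{i,p}|\le\sigma/(Q\rho k),\qquad\operatorname{len}(\gamma_{i,p})\le n^{1+o(1)}.$$

Indeed, the hypothesis of that lemma with parameter $n'$ reads $\sigma\,(n')^{\rho-1}\ge2LQ\rho k\,n^{\rho-2}$, and it holds for some $n'=n^{1+o(1)}$. For $\rho=2$ there are no such numbers, and all instructions with an index $i\ge3$ below are absent.

Between selections, the state will have the form

$$z\equiv\alpha\cdot v+\xi. \tag{9}$$

The *register* $v$ is an affine integer vector with entries in $[-Q/2,Q/2]$. The term $\xi$ is affine, and it is an integer combination of the $\gamma_{i,p}$ with coefficients in $[-Q,Q]$. Hence $|\xi|\le\sigma$ and $|\alpha\cdot v+\xi|\le\kappa/10$, so Lemmas 3 and 5 apply. Each of the following operations takes at most $n^{1+o(1)}$ periods.

- **Read:** make every function of the current register available, by Lemma 3.
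- **Select** a vector $w$ from a subset of $\{0,\dots,2q-2\}^k$, and add it to or subtract it from the register. This is Lemma 5 with the at most $n$ options sorted by the integer $\sum w_pn_p$. Every function of $w$ is then affine.
- **Copy$(\pm,i)$:** for each $p$, use Lemma 5 to choose $c_p\in\{0,\dots,q-1\}$ and add $c_p(\pm\alpha_p-\gamma_{i,p})$ to the state. This adds $\pm c$ to the register. We call $c$ a copy of index $i$.
- **Compare:** Read; then, for each $i\ge3$, do Copy$(-,i)$, Read, Copy$(+,i)$.

#### 5) The program

Let $\mu=2\rho+2$.

1. For each $i\ge3$ and each $p$, use Lemma 5 to choose $w_{i,p}\in\{0,\dots,q-1\}$ and add $\mu w_{i,p}\gamma_{i,p}$ to the state.
2. For each $i\ge3$, do Copy$(+,i)$, Compare, Copy$(-,i)$.
3. Select $w_1\in\{0,\dots,q-1\}^k$, add it, and Compare.
4. Select $w'\in\{0,\dots,q-1\}^k$, add it, and Compare. Put $w_2=w_1+w'$.
5. Select $w''\in\{0,\dots,2q-2\}^k$ and subtract it.
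6. Enforce $z\equiv0$.

Each index has exactly $\mu\le14$ copies, and there are at most 56 copies in all. So register entries stay within $\pm60q$ and the coefficients in $\xi$ stay within $\pm14q$, whatever choices are made. This justifies (9).

We next explain instruction 6. The state has $\operatorname{len}(z)\le n^{1+o(1)}$. By Lemma 2(i), either $z\equiv0$ or $\|z\|\ge\sigma_1$, for some $\sigma_1=n^{1-\rho-o(1)}$. Append $n'$ branches for each of the steps $g_1,\dots,g_{\rho-1}$ of Lemma 2, and enforce that all their bits are 0. The state is unchanged.

In each of these branches, we are free to let bit 0 mean either idling or taking the step. The threshold of the next reading period can thus be any element of a fixed translate of $Z_{n'}$. By Lemma 2(ii), some $n'=n^{1+o(1)}$ lets us place it at $\vartheta\in(-\sigma_1,0)$. Then $\langle z\rangle=\langle z-\vartheta\rangle+\vartheta$ is available, and we enforce that it vanishes.

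By the size bounds in (9), we now have $\alpha\cdot v+\xi=0$. Since $|\xi|\le\sigma$, this gives $v=0$ and $\xi=0$. By $Q$-independence, the copies $c$ of index $i$ satisfy $\sum_c c_p=\mu w_{i,p}$ for every $p$. Hence

$$\sum_c(c_p-w_{i,p})^2=\sum_c c_p^2-\mu w_{i,p}^2 .$$

The right-hand side is affine in the selection bits, so we can enforce that it vanishes. Every copy of index $i$ then equals $w_i$. Conversely, every choice of $w_1,w',w_3,\dots,w_\rho$ occurs in $X$: take all copies equal to their originals, and take $w''=w_2$.

#### 6) Applying Lemma 1

Up to sign, every $w_i$ and every $w_i-w_j$ has been read or selected. So every separable function of $(w_1,\dots,w_\rho)$ modulo $q$ is available, and every matrix in $\mathbb F_q^{k\times\rho}$ occurs. Lemma 1 applies to the face of the program, with canonical schedules as the points $p_w$.

The program has at most $n^{1+o(1)}$ periods. Given $\epsilon\in(0,1)$ and a large $T$, choose the largest $k$ with $n\le T^{1-\epsilon}$. The program then fits in $T$ periods, so

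$$\liminf_{T\to\infty}\frac{\log\operatorname{xc}(\mathcal P_T)}{\log T}\ \ge\ (1-\epsilon)(\rho-\epsilon)\,\frac{\log q}{\log(240q+1)} .$$

Letting $\epsilon\to0$ and $q\to\infty$ proves Theorem 2. ∎

#### 7) Proof of Corollary 1

Rank and regularity depend only on the rational span, up to scaling. We use two published results, restated in our terms.

- Roth [14]: the set $\{1,\eta\}$ is regular for every real algebraic irrational $\eta$.
- Kleinbock and Margulis [15]: let $1,f_1,\dots,f_d$ be real analytic functions on a connected open set, linearly independent over $\mathbb R$. At almost every point, their values form a regular set of rank $d+1$.

In (i), both $S$ and $\{a,b\}$ span $(\Delta/\eta^D)(\mathbb Q+\eta\mathbb Q)$. The reserve limit gives a step that is a proper rational fraction of $a$ or of $b$. So $S\ne\{a,b\}$ whenever $\eta$ is irrational.

In (ii), the set $S/b$ has the same span as
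$$1,\quad \eta P^C/P^D,\quad \eta R^+/P^D,\quad \eta R^-/P^D,\quad R^+/P^D,\quad R^-/P^D .$$
These six functions are linearly independent, and the first two form $\{a,b\}/b$. In both cases, Theorem 2 applies. ∎

### D. Proofs for Storage Investment

*1) Convex hull.* Measure levels from the variable lower limit $\theta\overline E$, which is an affine change of coordinates. In BIR-MIP only the first chain of each line of (2) is needed, so each period has one constraint containing $a$ or $b$.

Fix the modes, and take a vertex of the polytope in levels and design. Its levels form a vertex of the slice in which the design is fixed. Form the graph of tight constraints as in Appendix A, and add a root joined to a level for each tight bound $0$ or $H$. This graph is connected. A spanning tree expresses each level as a linear form in $(a,b,H)$. Every other edge closes a cycle, which uses each constraint at most once and passes through the root at most once. So that edge gives an equation (5), possibly a trivial one.

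These equations and the tight bounds of the box determine the design. Otherwise, the linear forms would give a second solution of all tight constraints. Hence the design lies in $\mathcal D$, and $\mathcal I_T$ is the convex hull of the fixed-design hulls for $d\in\mathcal D$.

Appendix A describes each of these hulls; its argument also covers zero capacities. Each copy of (4) in LIR-MIP is such a description scaled by $\lambda_d$, and it vanishes if $\lambda_d=0$. So the relaxation projects onto $\mathcal I_T$, as in [12]. For fixed modes the feasible set is convex, so points with binary $\delta$ are feasible.

*2) Size.* There are $O(T^2)$ planes (5), and all pass through the origin. A nonzero point of $\mathcal D$ therefore needs a plane of the box among its three planes. This gives $|\mathcal D|=O(T^4)$. Each design has $S\subseteq\{a,b\}$, so its copy has size $O(T^3)$. The total is $O(T^7)$.

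*3) Lower bound.* Pass to the face $b=b_1$. For a large prime $N$, choose an integer $0<p<N$ with $a^*=bp/(N-p)\in[(a_0+a_1)/2,\,a_1]$. Put $L=a^*+b$ and $G=(L/N)\mathbb Z$, so that $a^*=pL/N$.

Let the first $N$ periods run at full power from level 0 to level 0, with the modes of the path $\langle ta^*\rangle$, $t=0,\dots,N$. This is a face. The path has $p$ discharges, so it forces $a=a^*$, and it is feasible whenever $H\ge L$. Since $a$ and $b$ are now constant, full periods again define faces.

Consider $N$ consecutive levels joined by full periods, the first being $z$. Their residues form a coset of $G$ modulo $L$. Their sum is therefore at least $L(N-1)/2$, with equality exactly when they all lie in $G\cap[0,L)$. We call this face a *lower scan*. On it, the levels are $\langle z-\vartheta\rangle$ for all $\vartheta\in G$ modulo $L$, and

$$\langle z-\vartheta\rangle-\langle z-\vartheta-L/N\rangle=L/N-L\,\mathbf 1[z\equiv\vartheta].$$

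So every function of $z$ is affine on this face. An *upper scan* is the same construction for the quantities $H-x_t$.

Continue with an upper scan, some unrestricted periods, a lower scan starting at a level $z$, and a second upper scan. Precede each upper scan by some full periods. A constant number of these connecting periods suffices. For $H\ge L$, charging whenever possible brings the level into $(H-L,H]$ and keeps it there, and unrestricted periods can reach any level. The horizon is $O(N)$.

Full periods shift residues by constants. Hence, on this face, all functions of $H$, of $z$, and of $H-z$ modulo $L$ are affine. All pairs with
$$H\in G\cap[\max\{H_0,L\},\,H_1],\qquad z\in G\cap[0,L)$$
occur. The first set contains $\Omega(N)$ consecutive points of $G$; let $H'$ be the smallest.

Fix a prime $q$, and let $\operatorname{val}(w)=\sum_{j}w(j)(2q)^{j-1}$ for $w\in\{0,\dots,q-1\}^k$. Choose $k$ maximal such that $(2q)^k$ is at most $N/2$ and at most the number of those points. Then $(2q)^k=\Theta(N)$. Pass to the face on which

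$$H\equiv H'+(L/N)\operatorname{val}(w_1),\qquad z=(L/N)\operatorname{val}(w_2)$$

for some $w_1,w_2\in\{0,\dots,q-1\}^k$. This is a face because the indicators of these conditions are affine. The three residues determine $w_1$, $w_2$ and $w_1-w_2$, respectively, and all pairs $(w_1,w_2)$ occur. Lemma 1 with $\rho=2$ gives the bound $\Omega\big(N^{(2-\epsilon)\log q/\log(2q)}\big)$. By Bertrand's postulate, we can take $N=\Theta(T)$. Letting $\epsilon\to0$ and $q\to\infty$ proves Theorem 3(ii). ∎
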